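# Minimax Rates for the Fixed Grid Estimator in the Random Coefficients Logit with Bounded Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed grid least squares estimator of Bajari, Fox, Kim and Ryan in the logit model with $K$ random coefficients on a known box. The covariates are bounded, with density bounded below on some cube. On every sufficiently fine grid, the estimator attains the minimax squared error rate $(\log N)^K/N$ for choice probabilities. If there are at least two inside goods, or the box excludes the origin, it also attains the minimax Lévy–Prokhorov rate $\log\log N/\log N$. Under the same conditions, a smoothed version attains the minimax rate $(\log N)^{-(s+1)}$ for the distribution function when the density has $s$ bounded derivatives. We find the exact minimax constants (the last for $s\ge1$) in the binary logit with one coefficient on $[0,b]$, when the absolute value of the covariate has density bounded below on its support $[0,a]$.

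## 1 Introduction

Consumers who face the same products often make different choices, and economists commonly explain this with a distribution of random coefficients. Bajari, Fox, Kim and Ryan (2009), hereafter BFKR, estimate that distribution by fixing a grid of $R$ types and fitting their frequencies by constrained least squares. This paper asks how accurate their estimator is and whether another could do better.

The binary logit shows the difficulty. Let $\Lambda(u)=e^u/(1+e^u)$ and
$$\Pr(y=1\mid x)=\int_0^1\Lambda(x\beta)\,dF_0(\beta).$$
The estimator regresses $y$ on $\Lambda(x\beta^1),\dots,\Lambda(x\beta^R)$, and these regressors become collinear as the grid is refined. BFKR's consistency and rate theorems assume that the smallest eigenvalue of their Gram matrix stays away from zero. This cannot hold as $R\to\infty$ (section 3.1).

We drop both the eigenvalue condition and the upper limit on $R$. For the logit with coefficients on a box and bounded, continuously distributed covariates, we obtain the following minimax risks.

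| Loss | Order for general $K$ | Scalar binary model | Attained by |
|---|---|---|---|
| Squared error of choice probabilities | $(\log N)^K/N$ | $\dfrac{\log N}{8\kappa N}$ (in sample) | the BFKR estimator |
| Lévy–Prokhorov distance | $\log\log N/\log N$ | $\omega^*\dfrac{\log\log N}{\log N}$ | the BFKR estimator (order); a smoothing of it (constant) |
| Error in $F_0(\beta)$, $s$-smooth density | $(\log N)^{-(s+1)}$ | $\Phi_{s+1}M\Big(\dfrac{\omega(\beta)}{\log N}\Big)^{s+1}$, $s\ge1$ | a second step applied to the BFKR estimator |

The grid must be fine enough, and the last two orders require an identification condition. The constants hold under Assumption 5.1 and are given in closed form in section 5.

The estimator was published in Fox, Kim, Ryan and Bajari (2011). Fox, Kim and Yang (2016) develop its consistency theory and error bounds. Heiss, Hetzenecker and Osterhaus (2022) bound the error in the weights using a restricted smallest eigenvalue, and Kong, Osterhaus and Pen (2026) study inference for a penalized version. Escanciano (2023) shows that the distribution function has an infinite efficiency bound.

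The closest result is by Li, Zhang and Bing (2026). For the binary logit with bounded coefficients, they bound the squared error of the maximum likelihood choice probabilities by $(\log N)^{K+1}/N$. We gain a factor of $\log N$, allow any number of goods, and show that no further gain is possible. We know of no earlier matching upper and lower bounds for any row of the table.

Several of our tools are borrowed. Fox, Kim, Ryan and Bajari (2012) recover moments from derivatives of choice probabilities at the origin, and we make that argument quantitative. Li, Zhang and Bing also use Chebyshev approximation. Polynomial and moment methods give logarithmic rates in other mixture models (Rebafka and Roueff 2015, Wu and Yang 2020). Smoothing bounds for the Lévy–Prokhorov metric appear in Yurinskii (1975), and the link between minimax risk and optimal recovery in Donoho (1994). Elliptic integrals are known to govern the singular values of the Cauchy kernel (Katsevich and Tovbis 2012). Our exact constants rest on the observation that the logit kernel is a sum of dilated Cauchy kernels whose first term dominates.

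Our results have limits. Except for Theorem 4.1, they concern the logit. We do not treat unbounded coefficients, and we obtain exact constants only in the scalar binary model.

Section 2 describes the estimator. Section 3 treats the Lévy–Prokhorov metric, and section 4 treats choice probabilities and the distribution function. Section 5 gives the exact constants. Proofs are in the appendices.

## 2 The Estimator

### 2.1 General Notation

Let $\mathcal B\subset\mathbb R^K$ be a product of nondegenerate compact intervals, and let $\mathcal F$ be the set of all distributions on $\mathcal B$. We observe $N$ i.i.d. pairs $(x_i,y_i)$. The vector $y_i\in\{0,1\}^J$ indicates which of $J$ inside goods is chosen, and it is zero for the outside good. For a signed measure $\mu$, write $\|\mu\|_{TV}=|\mu|(\mathcal B)$ and
$$P_\mu(x)=\int g(x,\beta)\,d\mu(\beta),$$
where $g=(g_1,\dots,g_J)$ is the known vector of choice probabilities of type $\beta$. The model is $E[y_i\mid x_i]=P_0(x_i)$, where $P_0=P_{F_0}$ and $F_0\in\mathcal F$.

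We use the norms $\|h\|_N^2=N^{-1}\sum_i|h(x_i)|^2$ and $\|h\|^2=E|h(X)|^2$. The Lévy–Prokhorov distance $d_{LP}(F,F')$ is the infimum of the $\varepsilon$ such that $F(A)\le F'(A^\varepsilon)+\varepsilon$ for all Borel sets $A$. Here $A^\varepsilon$ is the closed $\varepsilon$-neighborhood of $A$.

Bounds are asserted for all large $N$. The positive constants $c,C$ may change from line to line. They do not depend on $N$ or $F_0$, and they depend on the grid only through any assumed bound on $\rho_N$ below. The symbol $\inf_T$ denotes an infimum over all estimators.

### 2.2 The Logit Model

Unless stated otherwise, $x=(x_1,\dots,x_J)\in\mathbb R^{JK}$ and
$$g_j(x,\beta)=\frac{\exp(x_j'\beta)}{1+\sum_{j'=1}^J\exp(x_{j'}'\beta)}.$$

**Assumption 2.1.** The support $\mathcal X$ of $X$ is bounded.

**Assumption 2.2.** The law of $X$ dominates a positive multiple of Lebesgue measure on some cube in $\mathbb R^{JK}$.

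**Assumption 2.3.** Either $J\ge2$ or $0\notin\mathcal B$.

The cube need not contain the origin. Like BFKR's density assumption, Assumption 2.2 excludes constant and purely discrete covariates.

### 2.3 Constrained Least Squares and the Grid

Let $\mathcal F_R$ be the set of distributions $\sum_r\theta^r\delta_{\beta^r}$ on a grid $\{\beta^1,\dots,\beta^R\}\subset\mathcal B$, which may depend on $N$. The estimator is any measurable choice
$$\hat F_N\in\arg\min_{F\in\mathcal F_R}\|y-P_F\|_N^2,\qquad \hat P=P_{\hat F_N}.$$
We measure the quality of the grid by
$$\rho_N=\sup_{F\in\mathcal F}\ \min_{F'\in\mathcal F_R}\ \sup_{x\in\mathcal X}|P_F(x)-P_{F'}(x)|.$$
Under Assumption 2.1, $\rho_N$ is at most a constant times the covering radius of the grid. A regular product grid containing the vertices of $\mathcal B$ has $\rho_N\le CR^{-2/K}$. To see this, replace each $\beta$ by a mixture, with mean $\beta$, of the vertices of its cell, and apply Taylor's formula.

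## 3 The Optimal Rate for the Distribution in Function Space

BFKR's Theorem 3.1 asserts consistency in the Lévy–Prokhorov metric. Our first theorem gives the rate in that metric, uniformly over all distributions on $\mathcal B$.

**Theorem 3.1.**

- *Let Assumptions 2.1–2.3 hold.*
- *Let $\rho_N=O(N^{-\gamma})$ for some $\gamma>0$.*

*Then*
$$c\,\frac{\log\log N}{\log N}\le\inf_T\sup_{F_0\in\mathcal F}E\,d_{LP}(T,F_0)\le\sup_{F_0\in\mathcal F}E\,d_{LP}(\hat F_N,F_0)\le C\,\frac{\log\log N}{\log N}.$$
*The first inequality requires only Assumption 2.1.*

Any regular product grid with at least $N^\epsilon$ points, for a fixed $\epsilon>0$, therefore gives the optimal rate without a penalty.

### 3.1 Comments on the Assumptions

Suppose, as in BFKR, that $g$ is continuous on a compact set $\mathcal X\times\mathcal B$. The smallest eigenvalue of the matrix $\big(E[g_j(X,\beta^r)g_j(X,\beta^{r'})]\big)_{r,r'}$ is at most
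$$\tfrac12\min_{r\ne r'}E\big(g_j(X,\beta^r)-g_j(X,\beta^{r'})\big)^2.$$
This tends to zero as $R\to\infty$, because some two grid points must approach each other. Their eigenvalue condition thus excludes every growing grid.

Some condition like Assumption 2.3 is necessary. When $J=1$, every distribution that is symmetric about the origin gives $P_F\equiv1/2$.

## 4 Sharp Asymptotic Bounds

We begin with choice probabilities. The upper bound needs neither identification nor the logit form.

**Theorem 4.1.** *Suppose the functions $g(x,\cdot)$, $x\in\mathcal X$, extend holomorphically and with a common bound to one complex neighborhood of $\mathcal B$. This holds for the logit under Assumption 2.1. For every grid and every $F_0\in\mathcal F$,*
$$E\|\hat P-P_0\|_N^2\le\min_{F\in\mathcal F_R}\|P_F-P_0\|^2+C\frac{(\log N)^K}{N},$$
$$E\|\hat P-P_0\|^2\le2\min_{F\in\mathcal F_R}\|P_F-P_0\|^2+C\frac{(\log N)^K}{N}.$$

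The sampling term in BFKR's Theorem 4.1 is $R\log(RN)/N$, while ours does not involve $R$. On a regular product grid with $R\ge N^{K/4}$, the approximation term is $O(1/N)$.

Now fix an integer $s\ge0$ and $M>1/\mathrm{vol}(\mathcal B)$. Let $\mathcal F(s,M)$ contain the distributions with a density in $C^s(\mathcal B)$ whose derivatives of orders $0,\dots,s$ are bounded by $M$. This is the class in BFKR's section 4.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2,*
$$\inf_T\sup_{F_0\in\mathcal F(s,M)}E\|T-P_0\|^2\ge c\,\frac{(\log N)^K}{N}.$$
*The same bound holds for $\|\cdot\|_N$.*

Smoothness therefore does not improve the rate for choice probabilities. It does improve the rate for the distribution function. Let $V_m$ be the average of the Legendre partial sum operators of degrees $m,\dots,2m-1$. Define $\tilde F_N$ by applying $V_m$ in each coordinate to the function $\beta\mapsto\hat F_N(\beta)$, with $m=\lfloor\frac12c_0\log N\rfloor$. The constant $c_0$ is any sufficiently small positive number. How small depends on $\mathcal B$, $J$, $\gamma$ and the law of $X$, but not on $s$ or $M$.

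**Theorem 4.3.** *Under the hypotheses of Theorem 3.1:*

1. $\sup_{F_0\in\mathcal F(0,M)}E\sup_{\beta\in\mathcal B}|\hat F_N(\beta)-F_0(\beta)|\le C/\log N$.
2. $\sup_{F_0\in\mathcal F(s,M)}E\sup_{\beta\in\mathcal B}|\tilde F_N(\beta)-F_0(\beta)|\le C(\log N)^{-(s+1)}$.
3. *At each interior point $\beta_0$ of $\mathcal B$,* $\inf_T\sup_{F_0\in\mathcal F(s,M)}E|T-F_0(\beta_0)|\ge c(\log N)^{-(s+1)}$.

*Part 3 requires only Assumption 2.1.*

In particular, no estimator attains the polynomial rate of BFKR's Theorem 4.3 uniformly over their class.

### 4.1 Random Grids

A grid of $R$ uniform draws, independent of the data, has covering radius at most $C(\log R/R)^{1/K}$ with probability at least $1-R^{-2}$. Our losses are bounded, so we may condition on this event. Theorems 3.1 and 4.3 then hold whenever $R\ge N^\epsilon$. The optimal rate for choice probabilities holds whenever $R\ge N^{K/2}\log N$.

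## 5 Exact Constants with a Scalar Coefficient

We return to the opening example.

**Assumption 5.1.** (i) $J=K=1$ and $\mathcal B=[0,b]$. (ii) $|X|\le a$, and the law of $|X|$ dominates a positive multiple of Lebesgue measure on $[0,a]$. (iii) $\rho_N=O(N^{-1/2})$.

Put $k=ab/\sqrt{\pi^2+a^2b^2}$ and $k'=\sqrt{1-k^2}$. Let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals of the first kind with moduli $k$ and $k'$. Define
$$\kappa=\frac{\pi\mathsf K'}{\mathsf K},\qquad \omega(\beta)=2\mathsf K'\sqrt{\frac{(b^2-\beta^2)(\pi^2+a^2\beta^2)}{\pi^2+a^2b^2}},\qquad\omega^*=\max_{[0,b]}\omega .$$
These depend on the law of $X$ only through $a$. The Favard constants are
$$\Phi_r=\frac4\pi\sum_{i\ge0}\frac{(-1)^{i(r+1)}}{(2i+1)^{r+1}}.$$

**Theorem 5.1.** *Under Assumption 5.1, both $\sup_{F_0\in\mathcal F}E\|\hat P-P_0\|_N^2$ and $\inf_T\sup_{F_0\in\mathcal F}E\|T-P_0\|_N^2$ equal*
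$$\frac{\log N}{8\kappa N}+O\Big(\frac{\log\log N}{N}\Big).$$

**Theorem 5.2.** *Under Assumption 5.1,*
$$\inf_T\sup_{F_0\in\mathcal F}E\,d_{LP}(T,F_0)=(\omega^*+o(1))\frac{\log\log N}{\log N}.$$
*A smoothing of $\hat F_N$, defined in section C.2, attains this value. The maximum risk of $\hat F_N$ itself is at most $2+o(1)$ times as large.*

**Theorem 5.3.** *Under Assumption 5.1, let $s\ge1$, $M>1/b$ and $0<\beta_0<b$. Then*
$$\inf_T\sup_{F_0\in\mathcal F(s,M)}E|T-F_0(\beta_0)|=(1+o(1))\,\Phi_{s+1}M\Big(\frac{\omega(\beta_0)}{\log N}\Big)^{s+1}.$$
*This value is attained by the midpoint of the range of $F(\beta_0)$ over the convex set*
$$\mathcal C_N=\{F\in\mathcal F(s,M):\|P_F-\hat P\|_N<N^{-1/2}(\log N)^{s+2}\},$$
*where the estimate is $1/2$ if the set is empty.*

## 6 Conclusion

In the logit with bounded supports, collinearity on a fine grid does not harm the worst-case rates of the BFKR estimator. Under our assumptions it is rate optimal for choice probabilities and in the Lévy–Prokhorov metric. In the scalar binary model it also attains the best constant for in-sample choice probabilities. Its slow convergence for the distribution is shared by every estimator. Exact constants with several coefficients or several goods remain open.

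## A Proof of the Function Space Rate: Theorem 3.1

Let $\mathcal P_n$ be the polynomials in $\beta$ of degree at most $n$ in each coordinate. Put
$$\|\mu\|_{(n)}=\sup\Big\{\Big|\int p\,d\mu\Big|:p\in\mathcal P_n,\ \sup_{\mathcal B}|p|\le1\Big\}.$$
For the classical theorems of Bernstein, Markov, Jackson and Favard, see DeVore and Lorentz (1993).

**Lemma A.1.** *Let Assumption 2.1 hold.*

*(a) The logit satisfies the hypothesis of Theorem 4.1. For any kernel satisfying that hypothesis, the Chebyshev truncation of $g(x,\cdot)$ to $\mathcal P_n$ has error at most $Ce^{-cn}$ on $\mathcal X\times\mathcal B$.*

*(b) For some $r_0>0$ and all $\beta\in\mathcal B$, $g_j(\cdot,\beta)$ is holomorphic and bounded by $2$ on the tube where all coordinates of $x$ have imaginary part in $(-r_0,r_0)$.*

*(c) Let $F,F'$ depend on $N$, with $\sup_{\mathcal X}|P_F-P_{F'}|=o(N^{-1/2})$. For any pseudometric $d$, every estimator has risk at least $(\frac12-o(1))\,d(F,F')$ at $F$ or at $F'$.*

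**Proof.** If all $|\mathrm{Im}\,z_j|\le\pi/3$, then $\mathrm{Re}(1+\sum_j e^{z_j})\ge\frac12(1+\sum_j|e^{z_j}|)$. This gives both holomorphic extensions. Bernstein's theorem, applied in each coordinate, gives the truncation error.

For (c), all $J+1$ choice probabilities are bounded below. The Kullback–Leibler divergence between the two samples is thus at most $CN\sup_{\mathcal X}|P_F-P_{F'}|^2\to0$. Le Cam's two-point bound applies. ∎

The next lemma replaces the eigenvalue condition.

**Lemma A.2.** *Under Assumptions 2.1–2.3, there is $\xi\in(0,1]$ such that*
$$\|\mu\|_{(n)}\le e^{Cn}\|P_\mu\|^\xi$$
*for all $n\ge1$ and all $\mu$ with $\mu(\mathcal B)=0$ and $\|\mu\|_{TV}\le2$.*

**Proof.** We may assume $\varepsilon=\|P_\mu\|\le1/2$. The absolute monomial coefficients of $p\in\mathcal P_n$ sum to at most $e^{Cn}\sup_{\mathcal B}|p|$. It therefore suffices to prove
$$\Big|\int\beta^\alpha d\mu\Big|\le C^{m}\varepsilon^\xi\qquad\text{for }|\alpha|=m\ge1.\tag{1}$$

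*Step 1: moving to the origin.* Let $h$ be the first coordinate of $P_\mu$. It is uniformly Lipschitz on the cube of Assumption 2.2, so $|h|\le C\varepsilon^{2/(JK+2)}$ there.

By the two-constants theorem, a function that is holomorphic and bounded by $4$ in a horizontal strip, and bounded by $\varepsilon'$ on a fixed real interval, is bounded by $C\varepsilon'^{\,c}$ on any fixed compact subset of the strip. Apply this to one variable at a time, using Lemma A.1(b). We obtain $|h|\le C\varepsilon^\xi$ on the polydisc of radius $r=r_0/2$ about the origin.

*Step 2: $J\ge2$.* Set $x_1=z$ and $x_2=\sigma z$ with $\sigma\in\mathbb C$, $|\sigma|\le1$, and set the other $x_j$ to zero. With $u=z'\beta$ near zero,
$$g_1=\Lambda\big(u-\log(J-1+e^{\sigma u})\big)=\sum_mc_m(\sigma)u^m,$$
where each $c_m$ is a polynomial. Cauchy's estimate for the coefficient of $z^\alpha$ in $h$ gives
$$|c_m(\sigma)|\,\frac{m!}{\alpha!}\,\Big|\int\beta^\alpha d\mu\Big|\le Cr^{-m}\varepsilon^\xi .\tag{2}$$
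It remains to show that $S_m=\max_{|\sigma|\le1}|c_m(\sigma)|\ge c^m$.

Write $\Lambda(u-\log J)=\sum_m\lambda_mu^m$. Differentiating in $\sigma$ gives, for $m\ge2$,
$$c_m(0)=\lambda_m,\qquad c_m''(0)=\frac{m-1}{J^2}\big(m\lambda_m-(J-1)\lambda_{m-1}\big).$$
Since $|c_m''(0)|\le2S_m$, we get $|\lambda_m|+|\lambda_{m-1}|\le CmS_m$. Also $S_1\ge\lambda_1>0$.

The poles of $\Lambda(u-\log J)$ nearest the origin are $z_0=\log J+i\pi$ and $\bar z_0$, each with residue one. Hence $\lambda_m=-2\,\mathrm{Re}\,z_0^{-m-1}+o(|z_0|^{-m})$. Because $z_0$ is not real, $|\lambda_m|+|\lambda_{m-1}|\ge c|z_0|^{-m}$ for large $m$.

For the remaining $m$, write $\Lambda^{(m)}=Q_m(\Lambda)$, where $Q_1(p)=p(1-p)$ and $Q_{m+1}=p(1-p)Q_m'$. By Rolle's theorem and induction, $Q_m$ has degree $m+1$ and has $m+1$ simple zeros in $[0,1]$. So $Q_{m-1}$ and $Q_m$ have no common zero in $(0,1)$, and $\lambda_{m-1},\lambda_m$ never both vanish. This proves (1).

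*Step 3: $J=1$.* The partial fraction expansion
$$\Lambda(u)-\frac12=\sum_{j=1,3,5,\dots}\frac{2u}{u^2+j^2\pi^2}\tag{3}$$
shows that $|\lambda_m|\ge\pi^{-m-1}$ for odd $m$. Inequality (2), with $c_m=\lambda_m$, gives (1) for odd $m$.

Since $0\notin\mathcal B$, a multiple $v$ of some coordinate takes values in $[v_0,1]$ with $v_0>0$. Truncate the series
$$1=v\sum_{i\ge0}\binom{2i}{i}4^{-i}(1-v^2)^i$$
after $l$ terms. The result is an odd polynomial of degree below $2l$, with absolute coefficient sum at most $C^l$ and error at most $Ce^{-cl}$. Multiplying it by $\beta^\alpha$ gives, for even $m$,
$$\Big|\int\beta^\alpha d\mu\Big|\le C^m\big(C^l\varepsilon^\xi+e^{-cl}\big).$$
Take $l$ to be a small multiple of $\log(1/\varepsilon)$, rounded up, or let $l\to\infty$ if $\varepsilon=0$. This gives (1) with a smaller $\xi$. ∎

Below, $T_l$ is the Chebyshev polynomial of degree $l$.

**Lemma A.3.** *Fix $\eta>0$ and let $\delta=(1+\eta)\log n/n$. For large $n$ there is an even probability density $W$ on the circle that is a trigonometric polynomial of degree at most $n$, is nonincreasing on $[0,\delta]$, and satisfies*
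$$\tau_n:=\int_{\delta<|t|\le\pi}W(t)\,dt=o(1/n).$$

**Proof.** Let $m=\lfloor1/\delta\rfloor$ and $l=n-m$. Let $\varphi$ be the Fejér density of degree $m-1$, so that $\varphi(0)=m/2\pi$. Put
$$U(t)=\varphi(t)\,T_l\Big(\frac{\cos(t/2)}{\cos(\delta/2)}\Big)^2 .$$
This is an even, nonnegative trigonometric polynomial of degree at most $n$. Both factors are nonincreasing on $[0,\delta]$. On $\delta<|t|\le\pi$ the second factor is at most one, so $U$ has mass at most one there.

Since $\sec(\delta/2)\ge\cosh(\delta/2)$, we have $U(0)\ge me^{l\delta}/8\pi$. No Fourier coefficient of $U$ exceeds the constant one in modulus. Hence
$$\int U\ge\frac{2\pi U(0)}{2n+1}\ge\frac{c\,n^{1+\eta}}{\log n}.$$
Take $W=U/\int U$. ∎

**Lemma A.4.** *Fix $t_0\in(0,\pi/2)$ and $\eta\in(0,1)$, and let $\delta=(1-\eta)\log n/n$. Let $\mathcal V_n$ be spanned by $1$ and the functions $\cos mt$, $m\le n$, where $m$ runs either over the even integers or over the odd integers. For large $n$ there are distributions $\nu_0,\nu_1$ on $I=[0,\pi/2]\setminus(t_0-\delta,t_0+\delta)$ that have equal integrals on $\mathcal V_n$ and satisfy*
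$$(\nu_1-\nu_0)([0,t_0])\ge n^{-1+\eta/2}.$$

**Proof.** Take $p\in\mathcal V_n$ and let $\varepsilon=\sup_I|p-1_{[0,t_0]}|$. We claim that $\varepsilon\ge n^{-1+\eta/2}$, and we may assume $\varepsilon\le1/4$.

The function $p$ is even, and $p(\pi-t)=\text{const}\pm p(t)$. Remove from the circle the four gaps of half-width $\delta$ centered at $\pm t_0$ and $\pi\pm t_0$. On each remaining arc, $p$ oscillates by at most $4\varepsilon$. So $\Delta(t)=p(t+1/n)-p(t)$ is bounded by $4\varepsilon$ outside the gaps widened to half-width $\delta'=\delta+1/n$.

Across the gap at $t_0$, $p$ changes by at least $1/2$. Telescoping gives $S=\max|\Delta|\ge c/\log n$. If $S\le4\varepsilon$, the claim follows. Otherwise the maximum is attained at a point $t^*$ in a widened gap.

Multiply $\Delta$ by $\cos^{2r}((t-t^*)/2)$, with $r=\lceil\sqrt n\rceil$. Outside the gap containing $t^*$, the product is bounded by $\max(4\varepsilon,Se^{-c\sqrt n})$. A trigonometric polynomial of degree $d$ that is bounded by one outside an arc of length $2\delta'$ is bounded everywhere by $T_{2d}(\sec(\delta'/2))$ (see Tikhonov and Yuditskii 2020). Therefore
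$$S\le n^{1-\eta+o(1)}\max\big(4\varepsilon,Se^{-c\sqrt n}\big).$$
For large $n$ the maximum must be its first entry, which proves the claim.

By the Hahn–Banach and Riesz theorems, some signed measure on $I$ of total variation one annihilates $\mathcal V_n$ and gives $[0,t_0]$ mass at least $n^{-1+\eta/2}$. Its total mass is zero. Take $\nu_1$ and $\nu_0$ to be twice its positive and negative parts. ∎

### A.1 The Upper Bound

We use Theorem 4.1, whose proof relies on nothing in this appendix except Lemma A.1. Together with Lemma A.2 and Jensen's inequality, it gives, for $c_0$ small enough,
$$\sup_{F_0\in\mathcal F}E\|\hat F_N-F_0\|_{(n)}\le N^{-c},\qquad n=\lfloor c_0\log N\rfloor.\tag{4}$$

Rescale each coordinate of $\mathcal B$ to $[-1,1]$ and write it as $\cos t_l$, with $t_l\in[0,\pi]$. Take $W$ from Lemma A.3 with $\eta=1$. Let $SF$ be the law obtained by drawing $\beta$ from $F$ and adding independent draws from $W$ to its angles. This coupling gives $d_{LP}(SF,F)\le\max(C\delta,K\tau_n)$.

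Under $SF$, the density of the angles at $u\in[0,\pi]^K$ is
$$\int\prod_l\big[W(u_l-t_l)+W(u_l+t_l)\big]\,dF .$$
The integrand belongs to $\mathcal P_n$ and is bounded by $Cn^K$. Since $d_{LP}$ is bounded by total variation,
$$d_{LP}(\hat F_N,F_0)\le C\frac{\log n}{n}+Cn^K\|\hat F_N-F_0\|_{(n)}.$$
Now apply (4). ∎

### A.2 The Lower Bound

Write the rescaled first coordinate as $\cos2t$, with $t\in[0,\pi/2]$, and fix the other coordinates. Apply the even case of Lemma A.4 with $t_0=\pi/4$, $\eta=1/2$ and $n=\lceil C\log N\rceil$.

The two distributions have equal integrals on $\mathcal P_{\lfloor n/2\rfloor}$. For $C$ large, Lemma A.1(a) shows that their choice probabilities differ by at most $1/N$. Let $\ell$ be the length of the gap in the variable $\beta$. Testing on the image of $[0,t_0-\delta]$ gives
$$d_{LP}(\nu_0,\nu_1)\ge\min\big(\ell,\,n^{-1+\eta/2}\big).\tag{5}$$
Here $\ell\ge c\log n/n$, and Lemma A.1(c) completes the proof. ∎

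## B Proof of the Sharp Asymptotic Bounds

The first lemma uses the standard projection argument for convex least squares, as in Bellec (2018).

**Lemma B.1.** *Condition on the covariates. Suppose that $g$ is uniformly Lipschitz in $\beta$ and that $\mathrm{Var}(y_i\mid x_i)\preceq\sigma^2I$. Suppose that every $g(\cdot,\beta)$ lies within $(N\log N)^{-1/2}$, in $\|\cdot\|_N$, of an affine space $g^0+\mathcal V\subset\mathbb R^{NJ}$ of dimension at most $D$. Then*
$$E\|\hat P-P_0\|_N^2\le\min_{F\in\mathcal F_R}\|P_F-P_0\|_N^2+\frac{\sigma^2D+C}{N}.$$

**Proof.** Let $P^*$ attain the minimum. Put $e=y-P_0$ and $\Delta=\hat P-P^*$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Convexity gives $\langle y-\hat P,P^*-\hat P\rangle_N\le0$. Hence
$$\begin{aligned}\|\hat P-P_0\|_N^2-\|P^*-P_0\|_N^2&\le2\langle e,\Delta\rangle_N-\|\Delta\|_N^2\\&\le\|\Pi e\|_N^2+4\sup_{\beta\in\mathcal B}|\langle e,r_\beta\rangle_N|,\end{aligned}$$
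where $r_\beta=(I-\Pi)(g(\cdot,\beta)-g^0)$.

The first term has mean at most $\sigma^2D/N$. By Hoeffding's lemma, each $\langle e,r_\beta\rangle_N$ is sub-Gaussian with variance proxy $C/(N^2\log N)$. It is also uniformly Lipschitz in $\beta$. A $1/N$-net of $\mathcal B$ has at most $CN^K$ points, so the supremum has mean at most $C/N$. ∎

**Lemma B.2.** *Let $F_u=F_*+\sum_{l=1}^Du_l\mu_l\in\mathcal F$ for all $u\in[-\tau,\tau]^D$. Let $\Gamma$ be the Gram matrix of the $P_{\mu_l}$ in $\|\cdot\|$, with smallest eigenvalue $\lambda>0$. Suppose the Fisher information of the sample is at most $N\Gamma/v$ for all $u$. Under the prior $\prod_l\tau^{-1}\cos^2(\pi u_l/2\tau)$, every estimator of $P_{F_u}$ has mean squared error at least*
$$\frac{D}{N/v+\pi^2/(\tau^2\lambda)}.$$
*The same statement holds for $\|\cdot\|_N$, conditionally on the covariates.*

**Proof.** Projecting the estimator onto the affine span of the family does not increase its loss. The loss then has the form $(\hat u-u)'\Gamma(\hat u-u)$. The prior has information matrix $\pi^2\tau^{-2}I$. The matrix inequality of Van Trees (1968) gives
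$$E(\hat u-u)(\hat u-u)'\succeq\big(N\Gamma/v+\pi^2\tau^{-2}I\big)^{-1}.$$
Multiply by $\Gamma$ and take traces. ∎

### B.1 Proof of Theorem 4.1

Take $n=\lceil C\log N\rceil$, so that the truncation error in Lemma A.1(a) is at most $1/N$. The $D=(n+1)^K$ Chebyshev coefficients are functions of $x$, and we let $\mathcal V$ be their span. Lemma B.1 with $\sigma^2=1$, averaged over the covariates, gives the first inequality.

For the second, we use the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Let $h$ range over the truncated expansions of one coordinate of $P_F-P_0$, for $F\in\mathcal F$. These functions are bounded by $3$ and lie in a space of dimension at most $D$.

Introduce an independent copy $x_i'$ of the covariates, and write
$$h(x_i')^2-2h(x_i)^2=\tfrac32\big(h(x_i')^2-h(x_i)^2\big)-\tfrac12\big(h(x_i')^2+h(x_i)^2\big).$$
With independent random signs $\epsilon_i$,
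$$\begin{aligned}E\sup_h\big(\|h\|^2-2\|h\|_N^2\big)&\le E\sup_h\frac1N\sum_i\big[3\epsilon_ih(x_i)^2-h(x_i)^2\big]\\&\le E\sup_h\frac1N\sum_i\big[18\epsilon_ih(x_i)-h(x_i)^2\big]\le\frac{81D}N .\end{aligned}$$
The middle step is the contraction inequality with an offset (Meir and Zhang 2003). It states that, for $L$-Lipschitz $\phi$ and any function $A$,
$$E\sup_h\Big[\sum_i\epsilon_i\phi(h_i)+A(h)\Big]\le E\sup_h\Big[L\sum_i\epsilon_ih_i+A(h)\Big].$$
The last step maximizes over the whole linear space. Truncation changes the squared norms by $O(1/N)$. Summing over coordinates finishes the proof. ∎

### B.2 Proof of Theorem 4.2

Choose a box $\mathcal B'\subset\mathcal B$ that excludes the origin, and a smooth probability density $w$ supported in it. Let $p_1,\dots,p_D$, with $D=(n+1)^K-1$, be an orthonormal basis in $L^2(w)$ of the mean-zero elements of $\mathcal P_n$. Put $d\mu_l=p_lw\,d\beta$.

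The density $w$ is bounded below on some cube. Expanding in the Legendre polynomials of that cube shows that the $p_l$ and their derivatives up to order $s$ are bounded by $e^{Cn}$ on $\mathcal B$. With $F_*$ uniform and $\tau=e^{-Cn}$ for a larger $C$, every $F_u$ therefore lies in $\mathcal F(s,M)$.

For a unit vector $u$, the measure $\mu=\sum u_l\mu_l$ has mass zero, satisfies $\|\mu\|_{TV}\le1$, and integrates $\sum u_lp_l$ to one. Lemma A.2, applied on $\mathcal B'$, gives $1\le e^{Cn}\|P_\mu\|^\xi$. Hence $\lambda\ge e^{-Cn}$.

Take $n=\lfloor c\log N\rfloor$ with $c$ so small that $\lambda$ and $\tau^2$ are at least $N^{-1/4}$. The choice probabilities are bounded below, so the information condition holds with a constant $v$. Lemma B.2 gives the bound $cD/N$.

The empirical Gram matrix differs from $\Gamma$ by at most $D^2/N$ in expected squared Frobenius norm. Its smallest eigenvalue thus exceeds $N^{-1/4}/2$ with probability tending to one. The conditional form of Lemma B.2 gives the bound for $\|\cdot\|_N$. ∎

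### B.3 Proof of Theorem 4.3

Rescale $\mathcal B$ to $[-1,1]^K$. In parts 1 and 2, take $n$ as in (4).

*Part 1.* The indicator of an arc has trigonometric majorants and minorants of degree $n$ whose difference integrates to $4\pi/(n+1)$. These are Selberg's polynomials (Montgomery 1994, chapter 1). The difference is nonnegative and has degree $n$, so it is bounded by a constant.

Symmetrizing in the angle gives bounded polynomials $p_l^-\le1[\beta_l\le b_l]\le p_l^+$ of degree $n$, with $\int(p_l^+-p_l^-)\,d\beta_l\le C/n$. The indicator of $\{\beta\le b\}$ lies between
$$p^+=\prod_lp_l^+\qquad\text{and}\qquad p^-=p^+-\sum_l(p_l^+-p_l^-)\prod_{l'\ne l}p_{l'}^+ .$$
Uniformly in $b\in\mathcal B$, we conclude that
$$|\hat F_N(b)-F_0(b)|\le\int(p^+-p^-)\,dF_0+C\|\hat F_N-F_0\|_{(n)}.$$
The integral is at most $CM/n$, and (4) controls the last term.

*Part 2.* The first Cesàro means of Legendre series are uniformly bounded operators in the supremum norm (Gronwall 1913, applied to zonal functions). So is $V_m$, which is twice one such mean minus another. It also reproduces polynomials of degree $m$.

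In each variable separately, $F_0$ has $s+1$ derivatives bounded by $CM$. Jackson's theorem and telescoping over the coordinates give
$$\sup|V_m^{\otimes K}F_0-F_0|\le Cm^{-s-1}.$$
By Fubini's theorem, each value of $V_m^{\otimes K}(\hat F_N-F_0)$ equals $\int p\,d(\hat F_N-F_0)$ for some $p\in\mathcal P_{2m}$ bounded by $m^C$. Since $2m\le n$, (4) applies.

*Part 3.* Write the first coordinate as $\beta_1=\cos t$, and let $t_0\in(0,\pi)$ correspond to $\beta_0$. With $n=\lceil C\log N\rceil$, choose $m\in\{n,n+1\}$ such that $|\sin mt_0|\ge\frac12\sin t_0$. Put
$$G(\beta_1)=\sin^{2s+2}t\,\sin mt.$$
Each derivative in $\beta_1$ costs at most a factor $Cm$ and two powers of $\sin t$. So $G\in C^{s+1}[-1,1]$, with $|G^{(j)}|\le Cm^j$ for $j\le s+1$, and $G(\pm1)=0$.

For small $c$, the densities $(1\pm cm^{-s-1}G'(\beta_1))/\mathrm{vol}(\mathcal B)$ define members of $\mathcal F(s,M)$. Their distribution functions differ at $\beta_0$ by at least $cm^{-s-1}$. For polynomials $p$ of degree at most $m-2s-3$,
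$$\int pG'\,d\beta_1=-\int_0^\pi p'(\cos t)\sin^{2s+3}t\,\sin mt\,dt=0 .$$
For $C$ large, parts (a) and (c) of Lemma A.1 finish the proof. ∎

## C Proof of the Exact Constants

Using Jacobi's elliptic functions with modulus $k$, parametrize $\mathcal B$ by
$$\beta(t)=b\,\mathrm{cn}(2\mathsf Kt/\pi),\qquad t\in[0,\pi/2].$$
Since $\mathrm{cn}'=-\mathrm{sn}\,\mathrm{dn}$ and $\mathrm{dn}^2=k'^2+k^2\mathrm{cn}^2$,
$$\kappa|\beta'(t)|=\omega(\beta(t)).\tag{6}$$
We identify measures in $\beta$ with measures in $t$. Write $q=e^{-\kappa}$, $\phi_m(t)=\cos((2m+1)t)$ and $\hat\mu(m)=\int\phi_m\,d\mu$.

**Lemma C.1.** *Let Assumption 5.1 hold.*

*(a) For $|x|\le a$, we have $\Lambda(x\beta(t))=\frac12+\sum_{m\ge0}c_m(x)\phi_m(t)$, with $|c_m(x)|\le C(m+1)^2q^m$.*

*(b) There is an event $\mathcal E_N$, determined by the covariates and of probability at least $1-1/N$, on which*
$$|\hat\mu(m)|\le(\log N)^7q^{-m}\big(\|P_\mu\|_N+1/N\big)$$
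*for all $m\ge0$ and all $\mu$ with $\mu(\mathcal B)=0$ and $\|\mu\|_{TV}\le2$.*

**Proof.** The addition formulas give
$$\mathrm{cd}(y+z)+\mathrm{cd}(y-z)=\frac{2\,\mathrm{cn}\,y\ \mathrm{cn}\,z\ \mathrm{dn}\,y\ \mathrm{dn}\,z}{k'^2+k^2\,\mathrm{cn}^2y\ \mathrm{cn}^2z}.$$
We also use the Fourier series in Olver et al. (2010, section 22.11). First,
$$\mathrm{cd}(2\mathsf Kt/\pi)=\frac{2\pi}{k\mathsf K}\sum_{m\ge0}\frac{(-1)^mq^{m+1/2}}{1-q^{2m+1}}\phi_m(t).$$
Second, $d(t)=\mathrm{dn}(2\mathsf Kt/\pi)$ and $1/d(t)$ are series in $\cos2lt$ with coefficients $O(q^l)$. Multiplication by $d$ or by $1/d$ therefore acts on the $\phi_m$ by a matrix with entries $O(q^{|l-m|})$.

Put $x=a\,\mathrm{cn}(2\mathsf Ku/\pi)$, with $u\in[0,\pi/2]$. Since $k/k'=ab/\pi$, the two displays give
$$\frac{x\beta(t)}{\pi^2+x^2\beta(t)^2}=\sum_{m\ge0}\gamma_m\frac{\phi_m(u)\phi_m(t)}{d(u)d(t)},\qquad cq^m\le|\gamma_m|\le Cq^m.\tag{7}$$
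Let $L(x,\beta)=\beta/(\pi^2+x^2\beta^2)$. Expansion (3) reads
$$\Lambda(x\beta)-\tfrac12=2x\sum_{j=1,3,5,\dots}j^{-2}L(x/j,\beta).\tag{8}$$

*(a)* We have $|\phi_m(u)|\le(2m+1)\cos u\le C(m+1)x$. Divide (7) by $x$. The coefficient of $\phi_m(t)$ in $L(x,\beta(t))$ is then at most
$$C\sum_l(l+1)q^lq^{|l-m|}\le C(m+1)^2q^m,$$
uniformly in $|x|\le a$. Substitute this into (8).

*(b)* Put $H(x)=P_\mu(x)/x$ and $L_\mu(x)=\int L(x,\beta)\,d\mu$. All suprema below are over $[0,a]$. The weights $j^{-2}$ with odd $j\ge3$ sum to $\pi^2/8-1<1/2$. The first term of (8) therefore dominates, and
$$\sup|L_\mu|\le\sup|H|.\tag{9}$$

Split $[0,a]$ into $\lceil\log^3N\rceil$ equal cells. Let $\mathcal E_N$ be the event that each cell contains at least $cN/\log^3N$ of the $|x_i|$. For small $c$, Chernoff's bound gives the stated probability.

The function $H$ is even, and it is holomorphic and uniformly bounded near $[0,a]$. It is thus within $1/N$, on $[0,a]$, of a polynomial $p$ of degree at most $C\log N$. By Markov's polynomial inequality, $|p|\ge\frac12\sup|p|$ on an interval of length $c/\log^2N$. That interval contains a cell other than the first, on which $x\ge c/\log^3N$. On $\mathcal E_N$ we conclude that
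$$\|P_\mu\|_N+a/N\ge c(\log N)^{-9/2}\sup|p|.$$
Hence $\sup|H|\le\varepsilon:=(\log N)^5(\|P_\mu\|_N+1/N)$.

Integrate (7) against $\mu$, multiply by $d(u)$, and use (9) and the orthogonality of the $\phi_l(u)$ on $[0,\pi/2]$. This gives
$$\Big|\int\frac{\phi_l}{d}\,d\mu\Big|\le C\min(1,\varepsilon q^{-l}).$$
Finally,
$$|\hat\mu(m)|\le C\sum_lq^{|l-m|}\min(1,\varepsilon q^{-l})\le C\varepsilon q^{-m}\log N.$$
In the last sum, the terms with $l\le m$ total at most $C\varepsilon q^{-m}$. Each of the next $C\log N$ terms is at most $\varepsilon q^{-m}$, and the rest total at most $1/N\le\varepsilon$. ∎

Fix $\eta\in(0,1)$ and put
$$n_-=\lfloor(1-\eta)\kappa^{-1}\log N\rfloor,\qquad n_+=\lceil(1+\eta)\kappa^{-1}\log N\rceil.$$
For a difference $\mu$ of two distributions, the lemma has two consequences. On $\mathcal E_N$,
$$\max_{2m+1\le n_-}|\hat\mu(m)|\le(\log N)^7N^{(1-\eta)/2}\big(\|P_\mu\|_N+1/N\big).\tag{10}$$
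Conversely, for any fixed $C$,
$$\hat\mu(m)=0\text{ whenever }2m+1\le n_+-C\quad\Longrightarrow\quad\sup_{\mathcal X}|P_\mu|=o(N^{-1/2}).\tag{11}$$

### C.1 Proof of Theorem 5.1

*Upper bound.* Apply Lemma B.1 with $g^0=1/2$, $\sigma^2=1/4$ and $\mathcal V=\mathrm{span}\{c_m:m<D\}$. By Lemma C.1(a), its hypothesis holds for some $D=\log N/(2\kappa)+O(\log\log N)$. The approximation term is at most $\rho_N^2=O(1/N)$.

*Lower bound.* Let $D$ be the largest integer with $q^D\ge N^{-1/2}(\log N)^{12}$. It has the same expansion.

Let $F_*$ have density $2/(\pi D)$ in $t$, with its remaining mass at $\beta=0$. For $0\le l<D$, let $\mu_l$ have density $2\phi_l/(\pi D)$, together with an atom at $\beta=0$ that makes its total mass zero. Take $\tau=1/D$. Each $F_u$ is a distribution with mass at most $2/D$ away from $\beta=0$. So $|P_{F_u}-\frac12|\le1/D$, and Lemma B.2 applies with $v=\frac14-D^{-2}$.

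For a unit vector $u$, the measure $\mu=D\sum u_l\mu_l$ has $\|\mu\|_{TV}\le2$. Each $\phi_m$ vanishes at $\beta=0$, so $\hat\mu(m)=u_m/2$ for $m<D$. Some $|u_m|$ is at least $D^{-1/2}$. On $\mathcal E_N$, Lemma C.1(b) then gives $\|P_\mu\|_N\ge N^{-1/2}\log^4N$.

Thus $\lambda\ge\log^8N/(D^2N)$ and $\pi^2/(\tau^2\lambda)=O(N/\log^4N)$. The Bayes risk is at least
$$\Pr(\mathcal E_N)\,\frac{D}{4N}\big(1-O(D^{-2})\big),$$
which has the stated expansion. ∎

### C.2 Proof of Theorem 5.2

*Upper bound.* Take $W,\delta,\tau_n$ from Lemma A.3 with $n=n_-$. For $t,u\in[0,\pi/2]$, put
$$w_0(t,u)=W(u-t)+W(u+t),$$
$$w(t,u)=w_0(t,u)-W(\pi-u-t)-W(\pi-u+t).$$
Let $SF$ have density $\max\{0,\int w(t,u)\,dF(t)\}$ in $u$, with its remaining mass at $\pi/2$. This is a distribution, because $w\le w_0$ and $\int w_0\,du\le1$. The smoothed estimator is $S\hat F_N$.

The kernel $w$ is a combination of the products $\phi_m(t)\phi_m(u)$ with $2m+1\le n$, and its coefficients are bounded. By (10) and Theorem 5.1,
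$$\sup_{F_0\in\mathcal F}E\|S\hat F_N-SF_0\|_{TV}=O(N^{-\eta/3}).\tag{12}$$

For every $t$, the kernels have three properties.

1. $\int_{|u-t|>\delta}w_0\,du\le\tau_n$.
2. The negative part of $w(t,\cdot)$ has integral at most $C\tau_n$. Indeed, $|u-t|\le\pi-u-t$, so monotonicity gives $W(u-t)\ge W(\pi-u-t)$ whenever $\pi-u-t\le\delta$. All other subtracted values lie in the tail of $W$.
3. If $t<\pi/2-\delta$, all subtracted values lie in the tail, so $\int_{|u-t|\le\delta}w\,du\ge1-C\tau_n$.

Let $A\subset[0,\pi/2]$ be Borel. If $\pi/2\notin A$, property 1 gives $SF(A)\le F(A^\delta)+\tau_n$. If $\pi/2\in A$, property 3 applies to every $t\notin A^\delta$. Together with property 2, it gives
$$SF(A^c)\ge\int\!\!\int_{A^c}w\,du\,dF\ge1-F(A^\delta)-C\tau_n.$$
In both cases $SF(A)\le F(A^\delta)+C\tau_n$.

Now $\tau_n=o(\delta)$, and by (6) the map $\beta(t)$ is Lipschitz with constant $\omega^*/\kappa$. Uniformly in $F$,
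$$d_{LP}(SF,F)\le\frac{\delta\omega^*}{\kappa}=\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)\omega^*\frac{\log\log N}{\log N}.$$
Combine this with (12), using it once to bound the risk of $S\hat F_N$ and twice to bound the risk of $\hat F_N$. Letting $\eta=\eta_N$ decrease to zero slowly enough gives both upper bounds.

*Lower bound.* Apply the odd case of Lemma A.4 with $n=n_+$ and any $t_0\in(0,\pi/2)$, where now $\delta=(1-\eta)\log n/n$. The gap has length $\ell=(2+o(1))\delta|\beta'(t_0)|$ in the variable $\beta$. By (5), (6), (11) and Lemma A.1(c), the minimax risk is at least
$$\Big(\frac{1-\eta}{1+\eta}-o(1)\Big)\,\omega(\beta(t_0))\,\frac{\log\log N}{\log N}.$$
Let $\eta\to0$ and take the supremum over $t_0$. ∎

### C.3 Proof of Theorem 5.3

We use the Bohr–Favard inequality. Let $h$ be $2\pi$-periodic, with $h^{(r-1)}$ Lipschitz and with no frequencies of modulus below $n$. Then
$$\sup|h|\le\Phi_rn^{-r}\|h^{(r)}\|_\infty.$$
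For $n=1$, equality holds for the Euler spline, the $r$-fold periodic, mean-zero integral of $\mathrm{sign}(\sin t)$.

Let $\beta(t_0)=\beta_0$. For a large integer $l$, which does not depend on $N$, put
$$A(t)=\Big(\frac{\sin2t}{\sin2t_0}\Big)^{2s+2}\cos^{2l}\Big(\frac{t-t_0}2\Big).$$
This is a nonnegative trigonometric polynomial with $A(t_0)=1$. It concentrates at $t_0$ as $l\to\infty$.

*Upper bound.* By Theorem 5.1 and Markov's inequality, $F_0\notin\mathcal C_N$ with probability $O((\log N)^{-2s-3})$. This event and the complement of $\mathcal E_N$ contribute negligibly to the risk. Otherwise the error is at most half the supremum of $|F(\beta_0)-F'(\beta_0)|$ over $F,F'\in\mathcal C_N$. The estimates below are uniform over such pairs on $\mathcal E_N$.

Let $G(t)=(F-F')(\beta(t))$. It vanishes at $0$ and $\pi/2$. Extend it to the circle by $G(-t)=-G(t)$ and $G(\pi-t)=G(t)$. Its Fourier series contains only the functions $\sin((2m+1)t)$. By (10) and integration by parts, its coefficients at frequencies up to $n_-$ are $O(N^{-\eta/3})$.

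The function $G$ is uniformly Lipschitz. Removing these coefficients and applying the Bohr–Favard inequality with $r=1$ shows that $\sup|G|\to0$. Since $|(F-F')^{(s+1)}|\le2M$, the interpolation inequality for intermediate derivatives shows that the derivatives of $F-F'$ up to order $s$ tend to zero uniformly on $[0,b]$.

The extended $G$ is piecewise $C^{s+1}$, and $A$ vanishes to order at least $2s+2$ at its break points. So $AG\in C^{s+1}$. The product and chain rules give
$$\sup|(AG)^{(s+1)}|\le2M\sup_tA(t)|\beta'(t)|^{s+1}+o(1),$$
where $\beta(t)$ is defined for all real $t$ by the same formula.

The coefficients of $AG$ at frequencies up to $n_--\deg A$ are $O(N^{-\eta/3})$. Removing them changes $AG$ and its first $s+1$ derivatives by $O(N^{-\eta/4})$. The Bohr–Favard inequality now gives
$$|G(t_0)|\le\Phi_{s+1}\,n_-^{-s-1}\Big(2M\sup_tA(t)|\beta'(t)|^{s+1}+o(1)\Big).$$
As $l\to\infty$, the supremum tends to $|\beta'(t_0)|^{s+1}$. Let $N\to\infty$, then $l\to\infty$, then $\eta\to0$, and use (6). The estimator does not depend on $l$ or $\eta$, so the upper bound follows.

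*Lower bound.* A Fejér mean of a translated Euler spline gives a mean-zero trigonometric polynomial $Z$ with $|Z^{(s+1)}|\le1$ and $Z(0)\ge\Phi_{s+1}-\eta$. With $n=n_+$, put
$$U(t)=A(t)\,Z\big(n(t-t_0)\big),$$
$$G(t)=U(t)-U(-t)+U(\pi-t)-U(\pi+t).$$
Then $G$ vanishes at $0$ and $\pi/2$. It is a combination of the functions $\sin((2m+1)t)$ with $2m+1\ge n-\deg A$.

Regard $G$ on $[0,\pi/2]$ as a function of $\beta$. The derivative $\beta'(t)$ vanishes there only at $t=0$, and only to first order. Each of $A(\pm t)$ and $A(\pi\pm t)$ vanishes at $t=0$ to order at least $2s+2$. Hence $G\in C^{s+1}[0,b]$, its $j$th derivative in $\beta$ is $O(n^j)$ for $j\le s+1$, and
$$\Big|\frac{d^{s+1}G}{d\beta^{s+1}}\Big|\le n^{s+1}\,\frac{A(t)+A(-t)+A(\pi-t)+A(\pi+t)}{|\beta'(t)|^{s+1}}+O(n^s).$$
As $l\to\infty$, the supremum of this fraction over $(0,\pi/2]$ tends to $|\beta'(t_0)|^{-s-1}$. Also $G(t_0)\to Z(0)$, uniformly in $n$.

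Fix $l$ large and put
$$F_\pm(\beta)=\frac\beta b\pm(1-\eta)M\Big(\frac{|\beta'(t_0)|}{n}\Big)^{s+1}G .$$
Because $s\ge1$, the densities of $F_\pm$ tend uniformly to $1/b\in(0,M)$. Their derivatives of orders $1,\dots,s-1$ tend to zero, and their $s$th derivatives are eventually bounded by $M$. So $F_\pm\in\mathcal F(s,M)$ for large $N$.

Integration by parts shows that $\mu=F_+-F_-$ satisfies the hypothesis of (11). By Lemma A.1(c), the minimax risk is at least
$$(1-o(1))(1-\eta)(\Phi_{s+1}-2\eta)\,M\Big(\frac{|\beta'(t_0)|}{n_+}\Big)^{s+1}.$$
Let $\eta\to0$ and use (6). ∎
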